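# Hovering Makes One-step Exploration Efficient for Matérn Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning-based symbolic abstraction scheme of Hashimoto et al. collects data by a myopic rule: it applies the safe input whose predicted successor has the largest Gaussian process variance. We ask whether this rule, which never plans a route, learns the whole region it can reach, and how fast. We consider Matérn kernels with a positive noise parameter and a region made of $M$ equal cells. The plant is assumed able to *hover*, that is, to aim at any point of its current cell, and its one-step moves between cells form a strongly connected graph. Suppose first that the plant lands where it aims. After a number of steps polynomial in $M$ and $1/\eta$, the largest posterior variance is then within a factor $1+\eta$ of the minimum over all data sets of the same size, including those that ignore the dynamics. Suppose next that the steering error is random, with a Lipschitz density that is positive at zero and whose support is smaller than a cell by a logarithmic factor. Then, after polynomially many steps and with high probability, the loss is a constant independent of the region. Without hovering, or without the noise parameter, the rule can be exponentially slow.

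## 1 Introduction

Symbolic control replaces a continuous plant by a finite model, on which controllers for safety and temporal logic specifications can be computed. When part of the dynamics is unknown, this model must be built from data, and the data must be collected without leaving the safe set. Hashimoto, Saoud, Kishida, Ushio and Dimarogonas [1] do this with Gaussian process (GP) regression. The successor sets of their model widen with the posterior variance, and a safety game determines the inputs that may be used for exploration. Among these inputs, their algorithm picks the one that maximizes the variance at the predicted next state.

It is not shown in [1] that this rule explores, and there is reason to doubt it. The rule looks one step ahead, so a well-sampled area can hide a poorly sampled one behind it. Its analogue on graphs, which moves to the least visited neighbor, can need exponential time [8, 9].

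In this paper we show that the rule is efficient when the plant can stay where it is. For Matérn kernels, hovering and strong connectivity, we prove the following.

- With exact steering, the rule attains the optimal worst-case variance, including the leading constant, after polynomially many steps (Theorem 1). To first order, neither planning nor the ability to jump anywhere would help.
- With random steering errors that are regular and small compared with a cell, it attains the optimal variance up to a constant that does not depend on the size or connectivity of the region (Theorem 2).

Both results allow one-way moves, batch updates, arbitrary initial data and arbitrary tie-breaking.

*(Related works):* When any point may be sampled at any time, maximum variance sampling goes back to Wynn's algorithm [11] and the Kiefer–Wolfowitz theorem [10]. For GPs, Vakili et al. [3] and Iwazaki and Takeno [4] bound its variance through the information gain of [2]. For Matérn kernels this gives the optimal rate up to logarithms. These arguments need each sample to be a *global* maximizer of the variance.

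Buisson-Fenet, Solowjow and Trimpe [5] point out that the static guarantees are lost under dynamic constraints, and they observe poor one-step exploration on mechanical benchmarks. The guarantees that we know for constrained exploration rely on planning, either over a horizon [6] or by choosing sampling sites offline and routing through them [7]. To our knowledge, no rate was known for the one-step rule.

On finite graphs, Koenig, Szymanski and Liu [8] show that counting visits can be exponentially slow, whereas rules that raise the value of a vertex above that of its successor are polynomially fast. Waiting at a vertex imitates such a rule, and our Lemma 3 is in this spirit. A posterior variance is not a visit count, however. Comparing the two up to a constant loses that constant at every cell along a path, and Proposition 2 shows that such a loss can really occur. The main work here is to make the comparison exact to first order. We also borrow Silverman's equivalent kernel [12] and Widman's hole-filling iteration [13].

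*Notation.* $\mathcal B_\epsilon(x)$ is the closed $\infty$-norm ball, $\mathcal B_\epsilon=\mathcal B_\epsilon(0)$, $|\Omega|$ is the volume of $\Omega$, and $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. The letters $C$ and $K$ denote large constants that may change from line to line. They depend only on the dimension, the kernel and $\sigma_v$, and in Section 5 and Appendix C also on $\Lambda$.

## 2 Preliminaries

### 2.1 Gaussian process regression

Let $\mathsf k$ be a Matérn kernel on $\mathbb R^n$ of smoothness $\nu>0$, and let $\sigma_v>0$ be the noise parameter of the regression. With $s=\nu+n/2$, the kernel $\mathsf k/\sigma_v^2$ has spectral density
$$S(\omega)=A(\kappa^2+|\omega|^2)^{-s},\qquad A,\kappa>0 .$$
Its reproducing kernel Hilbert space $\mathcal H$ has the norm $\|g\|^2=(2\pi)^{-n}\int|\hat g|^2/S$. We have $g(x)^2\le\bar P\|g\|^2$, where $\bar P=\mathsf k(x,x)/\sigma_v^2$.

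For a finite measure $\mu$, write $\mathcal E_\mu(g)=\|g\|^2+\int g^2d\mu=\langle g,(I+\mathcal T_\mu)g\rangle$ and set
$$P_\mu(x)=\sup_{g\ne0}\frac{g(x)^2}{\mathcal E_\mu(g)},\qquad F(\mu)=\log\det(I+\mathcal T_\mu).$$
If $\mu$ is the counting measure of the training inputs, then $\sigma_v^2P_\mu$ is the posterior variance and $F(\mu)/2$ is the information gain. The function $P_\mu$ is continuous and does not increase with $\mu$, and
$$\bar P/(1+\mu(\mathbb R^n)\bar P)\le P_\mu\le\bar P .$$
The rank-one update formula, differentiation and concavity of $\log\det$ give, respectively,
$$F(\mu+\delta_x)-F(\mu)=\log(1+P_\mu(x)),\tag{1}$$
$$F(\bar\mu)=\int_0^1\!\!\int P_{\lambda\bar\mu}\,d\bar\mu\,d\lambda,\qquad F(\mu)\le F(\bar\mu)+\int P_{\bar\mu}\,d(\mu-\bar\mu).\tag{2}$$

### 2.2 The variance of uniformly spread data

Put $\alpha=n/(2s)$ and $\beta=1-\alpha=2\nu/(2\nu+n)$. Our benchmark is
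$$V(\rho)=\frac1{(2\pi)^n}\int\frac{d\omega}{|\omega|^{2s}/A+\rho}=c_*\rho^{-\beta},\qquad c_*=\frac{A^\alpha}{(2\pi)^n}\int\frac{d\xi}{1+|\xi|^{2s}} .$$
The next lemma says that data of high density $\rho$ produce the normalized variance $V(\rho)$, and that only nearby data matter.

**Lemma 1.** Let $0<\epsilon\le1/2$ and $\rho\ge\epsilon^{-K}$.

(i) Some $g\in\mathcal H$ vanishes outside $\mathcal B_\epsilon$ and satisfies $g(0)=1$ and $\|g\|^2+\rho\int g^2\le(1+\epsilon)/V(\rho)$.

(ii) Every $g\in\mathcal H$ satisfies $g(0)^2\le(1+\epsilon)V(\rho)\big(\|g\|^2+\rho\int_{\mathcal B_\epsilon}g^2\big)$.

The proof is in Appendix A.

## 3 Problem formulation

### 3.1 System description

As in [1], the plant is
$$x_{t+1}=f(x_t,u_t)+d(x_t)+v_t,$$
where $f$ is known, $d$ is unknown and $v_t$ is noise. All components of $d$ are learned with the kernel $\mathsf k$. If $d$ depends on only some of the state coordinates, then $x_t\in\mathbb R^n$ denotes those coordinates from now on.

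Given an estimate $\hat d$ and a safety controller $C_S$, the safe predicted successors form the *aim set*
$$\mathcal A_t=\{f(x_t,u)+\hat d(x_t):u\in C_S(x_t)\}.$$
We use only the geometry of these sets. They may depend on the past in any way.

### 3.2 The exploration rule and hovering

Let $\mu_0$ be the counting measure of $T_0\ge0$ arbitrary initial inputs. Put $\mu_t=\mu_0+\sum_{t'<t}\delta_{x_{t'}}$ and $P_t=P_{\mu_t}$. The GP is updated once every $T_{\exp}$ steps, so the last update before step $t$ is at $\tau(t)=T_{\exp}\lfloor t/T_{\exp}\rfloor$. The rule in [1, Algorithm 3] selects the *aim*
$$z_{t+1}\in\operatorname*{arg\,max}_{z\in\mathcal A_t}P_{\tau(t)}(z).\tag{3}$$
We call $p_{t+1}=P_{\tau(t)}(z_{t+1})$ its *level*. The plant then lands at $x_{t+1}$.

The region $\Omega$ to be explored is a union of $M$ closed cubes, called *cells*, with disjoint interiors and side $a\le1$. We start from $z_0=x_0\in\Omega$ and assign to each aim $z_t$ a cell $Q_t$ containing it.

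**Assumption 1.** There is a strongly connected directed graph on the cells, with a loop $Q\to Q$ at every cell, such that $\mathcal A_t$ is a compact subset of $\Omega$ containing every cell $Q'$ with $Q_t\to Q'$.

The loops express hovering. We let $1\le D\le M$ bound the diameter of the graph, and we abbreviate $Z=M\,T_{\exp}(T_0+1)$.

**Remark 1** *(An example).* Let $f(x,u)=x+u$ with $\|u\|_\infty\le\bar u$. Suppose that the landing error is at most $r$, that $\Omega+\mathcal B_r$ is safe, and that $C_S$ permits exactly the inputs that aim into $\Omega$. If $\bar u\ge2a+r+\|\hat d\|_\infty$, then $\mathcal A_t$ contains $Q_t$ and every cell touching it. Assumption 1 then holds for any connected $\Omega$, including a maze.

### 3.3 The goal of this paper and overview of the approach

We compare $\max_\Omega P_T$ with the smallest value that any data set of the same size can achieve. Hovering implies that the level rarely jumps upward. At all other steps, the aim is nearly the best point of its own cell and of the cells that this cell leads to.

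With exact steering, this forces the variance in a cell to be determined, to first order, by the number of visits to that cell. Adjacent cells must then have nearly equal counts (Section 4). With process noise, a hole-filling argument replaces this identity (Section 5).

## 4 Exploration with exact steering

Exact steering means $x_t=z_t$. It holds, for example, when $d$ depends on kinematic coordinates, while $d$ and the noise act on the remaining coordinates.

### 4.1 Variance and information in one cell

Write $U(N)=V(N/a^n)$.

**Lemma 2.** Let $Q$ be a cell, $0<\epsilon\le1/2$ and $N\ge(\epsilon a)^{-K}$.

(i) If $\mu(\operatorname{int}Q)\le N$, then $\max_QP_\mu\ge(1-\epsilon)U(N)$, whatever $\mu$ is elsewhere.

(ii) If $\mu$ is supported in $Q$ and has mass at most $N$, then $F(\mu)\le(1+\epsilon)\int_0^NU$.

The proof is in Appendix B.

### 4.2 Jumps of the level

Fix $\epsilon\in(0,1/2]$. Call a time $t$ a *jump* if $t=0$ or $p_{t+1}>(1+\epsilon)p_t$, and call it *steady* otherwise. By (3) and Assumption 1,
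$$\max_{Q'}P_{\tau(t)}\le(1+\epsilon)p_t\qquad\text{if $t$ is steady and }Q_t\to Q'.\tag{4}$$
The following lemma holds wherever the plant lands.

**Lemma 3.** Under Assumption 1, for $T\ge T_0$, the number of jumps in $[0,T]$ is at most
$$J=1+\big\lceil4M\epsilon^{-1}\log(1+2T\bar P)\big\rceil .$$

*Proof.* Fix $\lambda>0$ and suppose that $p_t>\lambda\ge p_{t+1}$. Since $Q_t\subseteq\mathcal A_t$, we have $P_{\tau(t)}\le\lambda$ on $Q_t$. Variances never increase, so no later aim in this cell has level above $\lambda$. Hence the sequence $(p_t)$ crosses $\lambda$ downward at most $M$ times, and upward at most $M+1\le2M$ times.

For $1\le t\le T$, the levels $p_t$ and $p_{t+1}$ lie in $[\bar P/(1+2T\bar P),\bar P]$. Each jump therefore crosses upward one of the values $\bar P(1+\epsilon)^{-i}$ with $1\le i\le2\epsilon^{-1}\log(1+2T\bar P)$. ∎

### 4.3 Optimality of the rule

**Theorem 1.** Suppose that Assumption 1 holds and that $x_t=z_t$ for all $t$. Let $0<\eta\le1/2$ and $T\ge(Z/(a\eta))^K$. However ties in (3) are broken, the following hold.

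(i) $\max_\Omega P_T\le(1+\eta)V(T/|\Omega|)$.

(ii) Every measure $\mu$ of mass at most $T+T_0$ satisfies $\max_\Omega P_\mu\ge(1-\eta)V(T/|\Omega|)$.

(iii) The number $N_Q$ of times $t<T$ with $Q_t=Q$ lies in $[(1-\eta)T/M,(1+\eta)T/M]$ for every cell $Q$.

For instance, for $\mathsf k(x,x')=e^{-|x-x'|}$ on the line, the largest posterior variance is asymptotic to $\sigma_v\sqrt{|\Omega|/(2T)}$.

*Proof.* For (ii), some cell has $\mu(\operatorname{int}Q)\le(T+T_0)/M\le(1+\eta/2)T/M$. Apply Lemma 2(i) with $\epsilon=\eta/2$, and note that $U(T/M)=V(T/|\Omega|)$.

For the other claims, take $\epsilon=(\eta/(C_0D))^2$ with $C_0$ a large constant, and put $\theta=(12\epsilon/(\alpha\beta))^{1/2}\le1/2$. By Lemma 2, there is an integer $N_0\le(Z/(a\epsilon))^{C}$ such that $(T_{\exp}+1)U(N_0)\le\epsilon$, Lemma 2(ii) applies for $N\ge N_0$, and
$$\max_QP_t\ge(1-\epsilon)U(N)\quad\text{if $N\ge N_0$ and $Q$ has at most $N$ visits before time $t$.}\tag{5}$$
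Here the initial data are absorbed by taking $N_0\ge2T_0/\epsilon$. Put $N_1=\epsilon^{-1/\alpha}(N_0+J)$. Since $J$ is logarithmic in $T$, a large enough $K$ ensures $T\ge4MN_1$.

Let $m_Q(t)=\max_QP_{\tau(t)}$, which does not increase with $t$. Let $t_1<t_2<\cdots$ be the visits to a cell $Q$.

*Step 1: the information gained by a sample.* Let $t\ge1$ and $\tau=\tau(t-1)$. For $\tau\le t'<t$ we have $x_{t'}\in\mathcal A_{t'}$, so $P_\tau(x_{t'})\le P_\tau(x_{t'+1})$. Thus each of the at most $T_{\exp}$ points of $\mu_t-\mu_\tau$ has $P_\tau\le p_t$.

It follows that $\mathcal E_{\mu_t}\le(1+T_{\exp}p_t)\mathcal E_{\mu_\tau}$, and so $P_t(x_t)\ge p_t/(1+T_{\exp}p_t)$. Using $\log(1+y)\ge y/(1+y)$, we get
$$\log(1+P_t(x_t))\ge\frac{p_t}{1+(T_{\exp}+1)p_t}.\tag{6}$$
On the other hand, deleting all data except the samples $x_{t_j}$ can only raise variances. By (1) and Lemma 2(ii), for $N_0\le N\le N_Q$,
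$$\sum_{j\le N}\log\big(1+P_{t_j}(x_{t_j})\big)\le F\Big(\sum_{j\le N}\delta_{x_{t_j}}\Big)\le(1+\epsilon)\int_0^NU.\tag{7}$$

*Step 2: the count determines the variance.* We claim that
$$m_Q(t_N)\le U((1-\theta)N)\qquad\text{for }N_1\le N\le N_Q.\tag{8}$$
Suppose that this fails for some $N$, and let $w(y)=U(\min\{y,(1-\theta)N\})$. If $N_0\le j\le N$ and $t_j$ is steady, then (4) and (5) give
$$(1+\epsilon)p_{t_j}\ge m_Q(t_j)\ge\max\{(1-\epsilon)U(j),\,m_Q(t_N)\}\ge(1-\epsilon)w(j).$$
The right side of (6) increases with $p_t$, and $w(j)\le U(N_0)$. So the $j$-th term in (7) is at least $(1-3\epsilon)w(j)$. At most $J$ indices are jumps and $w$ is non-increasing. Hence the sum in (7) is at least $(1-3\epsilon)\int_{N_0+J}^Nw$.

Since $U$ is a power function and $N\ge N_1$,
$$\int_0^{N_0+J}w\le\epsilon\int_0^NU,\qquad\int_0^Nw=(1-\theta)^{-\beta}(1-\beta\theta)\int_0^NU .$$
Moreover,
$$\log\big[(1-\theta)^{-\beta}(1-\beta\theta)\big]=\sum_{i\ge2}\frac{(\beta-\beta^i)\theta^i}{i}\ge\frac{\alpha\beta\theta^2}{2}=6\epsilon .$$
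Thus (7) implies $(1-3\epsilon)(1+5\epsilon)\le1+\epsilon$, which is false for $\epsilon<1/15$. This proves (8).

*Step 3: adjacent cells.* Let $Q\to Q'$ and $N_Q\ge2N_1$. One of the last $J+1$ visits to $Q$ before $T$, say $t_j$, is steady. It satisfies $j-1\ge(1-\epsilon)N_Q\ge N_1$ and $p_{t_j}\le m_Q(t_{j-1})$. By (5), (4) and (8),
$$(1-\epsilon)U(\max\{N_{Q'},N_0\})\le m_{Q'}(t_j)\le(1+\epsilon)U\big((1-\theta)(1-\epsilon)N_Q\big).$$
Therefore $\max\{N_{Q'},N_0\}\ge(1-C\sqrt\epsilon)N_Q$. The right side exceeds $N_0$, so
$$N_{Q'}\ge(1-C\sqrt\epsilon)N_Q.\tag{9}$$

*Step 4: all cells.* The most visited cell has $N_{\max}\ge T/M\ge4N_1$ visits. Apply (9) along paths of length at most $D$ from this cell. Since $CD\sqrt\epsilon=C\eta/C_0\le1/2$, the counts along these paths stay above $2N_1$, and every cell has $N_Q\ge(1-C\eta/C_0)N_{\max}$.

The counts sum to $T$, which gives (iii) for large $C_0$. Finally, (8) yields
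$$\max_QP_T\le U((1-\theta)N_Q)\le(1+\eta)U(T/M),$$
which is (i). ∎

## 5 Exploration with process noise

In general, $x_{t+1}-z_{t+1}=d(x_t)-\hat d(x_t)+v_t$. An adversarial error could keep every sample out of a fixed small ball, so we assume that the error is random. It need not be centered.

**Assumption 2.** There are $0<r\le a$ and $\Lambda\ge1$ such that the following holds for each $t\ge1$. Conditionally on the past, which determines $z_t$, the state $x_t$ has a density $\phi_t(x)=r^{-n}\bar\phi_t((x-z_t)/r)$. The function $\bar\phi_t$ may depend on the past. It is $\Lambda$-Lipschitz for the $\infty$-norm, vanishes outside $\mathcal B_1$, and satisfies $\bar\phi_t(0)\ge2/\Lambda$.

This covers independent noise with a compactly supported Lipschitz density, provided that the model error $\hat d-d$ stays where this density is bounded away from zero.

Put $b=r^{-n}$. Then
$$\phi_t\le\Lambda b\ \text{ everywhere},\qquad\phi_t\ge b/\Lambda\ \text{ on }\mathcal B_{r/\Lambda^2}(z_t).\tag{10}$$
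Let $\varrho_t=\sum_{1\le t'<t}\phi_{t'}$ be the accumulated density, and let $\chi=\nu/(\nu+n)$.

**Lemma 4.** Suppose that Assumption 2 holds, $0<\epsilon\le1/2$ and $T\ge(Z/(\epsilon r))^K$. With probability at least $1-\exp(-T^{\chi/2})$,
$$\big|V^{-1}(P_t(x))-\varrho_t(x)\big|\le\epsilon T\qquad\text{for all }x\in\Omega,\ t\le T.$$

The proof is in Appendix C.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $a\ge Cr\log(2D)$. If $T\ge(2Z/r)^K$, then with probability at least $1-\exp(-T^{\chi/2})$,
$$\max_\Omega P_T\le C\,V(T/|\Omega|).$$
The constants do not depend on $\Omega$, the graph, $a$, $r$, $T_0$ or $T_{\exp}$. By Theorem 1(ii), which does not use exact steering, no data set of the same size does better by more than a constant factor.

*Proof.* Take $\epsilon=r^n/(C_0DM)$ with $C_0$ large, and work on the event of Lemma 4. For large $K$ we have $J+T_{\exp}\le\epsilon T$. All times below are less than $T$. Write $H_t=\varrho_t(z_t)$ and $L(Q)=\min_Q\varrho_T$.

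Apply $V^{-1}$ to (4) and use Lemma 4, together with $\varrho_t\le\Lambda bT$ and $\varrho_t-\varrho_{\tau(t-1)}\le\Lambda bT_{\exp}$. With $E=C\epsilon bT$, this gives
$$\varrho_t\ge H_t-E\ \text{ on }Q'\qquad\text{if $t$ is steady and }Q_t\to Q'.\tag{11}$$
Call a cube *small* if its side is at most $r/\Lambda^2$. Suppose that a small cube contains $N\ge1$ aims at steady times $\ge t$, and let $t'$ be the last of these times. By (10),
$$H_{t'}\ge\varrho_t(z_{t'})+(N-1)b/\Lambda.\tag{12}$$

*Step 1: one well-sampled cell.* The region $\Omega$ is covered by $C|\Omega|b$ small cubes, and at least $T/2$ times are steady. By (12) with $t=0$, some steady time has $H_{t'}\ge T/(C|\Omega|)-b$. By (11), its cell $Q$ satisfies
$$L(Q)\ge T/(C|\Omega|)-2E.\tag{13}$$

*Step 2: a well-sampled cell contains an aim of nearly the same height.* Fix any cell $Q$, and let $i^*=\lceil a/(2r)\rceil-1$. For $0\le i\le i^*$, let $Q^{(i)}\subset\operatorname{int}Q$ be the concentric cube of half-side $ir$. Let $H^{(i)}$ be the largest $H_t$ over steady $t$ with $z_t\in Q^{(i)}$, or $0$ if there is no such $t$.

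Let $i<i^*$. Choose $t$ attaining $H^{(i)}$ and put $y=z_t$. If there is no such $t$, take $t=0$ and let $y$ be the center of $Q$. In both cases $\varrho_t(y)=H^{(i)}$, and $\varrho_t\ge H^{(i)}-E$ on $Q$.

From time $t$ on, only aims in $\mathcal B_r(y)\subseteq Q^{(i+1)}$ add to the density at $y$, and each adds at most $\Lambda b$. The jumps add at most $J\Lambda b\le CE$ in total. The ball $\mathcal B_r(y)$ is a union of $C$ small cubes. By (12), each of them contains at most
$$1+\Lambda\big(H^{(i+1)}-H^{(i)}+E\big)/b$$
aims at steady times $\ge t$. Consequently, for a constant $C_1\ge2$,
$$L(Q)\le\varrho_T(y)\le H^{(i)}+C_1\big(H^{(i+1)}-H^{(i)}+E\big).$$
Rearranging gives
$$L(Q)-C_1E-H^{(i+1)}\le(1-1/C_1)\big(L(Q)-C_1E-H^{(i)}\big).$$
By iteration, $H^{(i^*)}\ge(1-\vartheta)L(Q)-C_1E$, where $\vartheta=(1-1/C_1)^{i^*}$.

*Step 3: propagation.* If $Q\to Q'$, then (11) gives $L(Q')\ge H^{(i^*)}-E$; this is trivial when $H^{(i^*)}=0$. Hence
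$$L(Q')\ge(1-\vartheta)L(Q)-(C_1+1)E .$$
The hypothesis on $a/r$ ensures that $\vartheta\le1/(2D)$, so $(1-\vartheta)^D\ge1/2$. Starting from (13) and following paths of length at most $D$, we obtain
$$\min_\Omega\varrho_T\ge T/(C|\Omega|)-CDE .$$
Here $DE=CT/(C_0M)$ and $|\Omega|\le M$. For large $C_0$, Lemma 4 therefore gives $V^{-1}(P_T)\ge T/(C|\Omega|)$ on $\Omega$, which proves the theorem. ∎

## 6 Examples

Two examples with exact steering show that hovering and the noise parameter are both needed. The first transfers the reset construction for visit counts [14] to the rule (3).

**Proposition 1** *(No hovering).* Let $n=1$, $T_0=0$, $T_{\exp}=1$ and $L\ge2$. Take pairwise disjoint unit cells $Q^1,\dots,Q^L,R^1,\dots,R^L$, with edges $Q^i\to R^i\to Q^1$ for $i\le L$ and $Q^i\to Q^{i+1}$ for $i<L$. Let $\mathcal A_t$ be the union of the successors of $Q_t$. Then the rule (3) has
$$\max_\Omega P_T\ge\tfrac12V\big(\max\{C,e^{-L/C}T\}\big),$$
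whereas a planned trajectory achieves $CV(T/L^2)$ for $T\ge CL^2$.

*Proof.* Here $P_t(x_t)\ge p_t/(1+\bar P)$, so $\log(1+P_t(x_t))\ge p_t/C$. If $Q^{i+1}$ has $N\ge C$ visits, then (7) shows that one of them, at a time $t\ge1$, has $p_t\le CV(N)$. That aim was preferred to all of $R^i$. By Lemma 2(i), $R^i$ has at least $N/C$ visits.

Apart from time $0$, every visit to $Q^{i+1}$ or $R^i$ directly follows a visit to $Q^i$. For $N\ge C$ it follows that $N_{Q^i}\ge(1+1/C)N_{Q^{i+1}}$. Thus $N_{Q^L}\le\max\{C,e^{-L/C}T\}$, and Lemma 2(i) gives the lower bound.

A planner can repeat a closed walk of length $O(L^2)$ through all cells. In each cell it uses the data set given by Theorem 1 with $M=1$. ∎

**Proposition 2** *(No noise parameter).* Let $\mathsf k(x,x')=e^{-|x-x'|}$ and $\sigma_v=0$. Let $\Omega=[0,L]$ with an integer $L\ge2$, let $x_0=0$, and let $\mathcal A_t=\Omega\cap[x_t-1,x_t+1]$. Let $x_{t+1}$ maximize over $\mathcal A_t$ the variance given $x_0,\dots,x_t$. Ties can be broken so that the largest variance stays at least $\tanh(1/4)$ for $2^{L-1}$ steps.

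*Proof.* By the Markov property, the variance in a gap of length $\ell$ between adjacent samples peaks at the midpoint, with value $\tanh(\ell/2)$. At distance $1$ beyond the last sample it equals $1-e^{-2}>\tanh(1/2)$. So the plant visits $1,2,\dots,L$ and returns through $L-\frac12,\dots,\frac12$.

Now run phases $j=1,\dots,L-1$. At the start of phase $j$, the plant is in $[0,1]$ and all gaps in $[0,L-j+1]$ have length $2^{-j}$. It bisects the gaps in $[0,L-j]$, taking the odd-numbered ones from left to right and the even-numbered ones on the way back. Each move has length at most $1$. Each aim set lies in $[0,L-j+1]$, so every move is a maximizer. The last phase takes $2^{L-1}$ steps, and the gap $(L-\frac12,L)$ is never bisected. ∎

In this example the aim sets satisfy Assumption 1, and a planned sweep of $T\ge L$ steps achieves variance $O(L/T)$.

### 6.1 Some discussions on the scope

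Assumption 1 requires aim sets with non-empty interior. It therefore excludes plants that are underactuated in the coordinates on which $d$ depends, and it idealizes the finite input grid of [1] as a continuum. We also let the rule run on a fixed region, without the stopping test of [1]. Data gathered while the invariant set was still growing enter as $\mu_0$.

The theorems concern the posterior variance. The deterministic intervals of [1] multiply the standard deviation by a factor that can grow like $\sqrt T$, and we do not claim that those intervals shrink. For independent sub-Gaussian measurement noise and aims that do not depend on the measurements, [3, Theorem 1] gives pointwise intervals whose multiplier does not depend on $T$. Theorem 1 then bounds their width uniformly over $\Omega$ by $O((|\Omega|/T)^{\nu/(2\nu+n)})$, for a fixed norm bound and confidence level.

## 7 Conclusions and future works

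For Matérn kernels, a plant that can hover does not need to plan in order to explore a strongly connected region. With exact steering, the one-step rule of [1] reaches the optimal worst-case variance to any fixed relative accuracy in polynomial time. Under the random steering errors of Theorem 2, it loses only a constant factor.

We have not optimized the degree of the polynomials, and we do not know whether the factor $\log(2D)$ in Theorem 2 is necessary. The squared exponential kernel and underactuated driftless plants are not covered by our proofs and remain open.

## Appendix A. Proof of Lemma 1

Put $h=(A\rho)^{-1/(2s)}$ and
$$W(\omega)=1/S(\omega)+\rho=\rho\big(1+(h^2\kappa^2+h^2|\omega|^2)^s\big).$$
Let $\|g\|_W^2=\|g\|^2+\rho\int g^2=(2\pi)^{-n}\int W|\hat g|^2$, and define $G$ by $\hat G=1/W$. Then
$$g(0)=\langle g,G\rangle+\rho\int gG,\qquad\|G\|_W^2=G(0).$$
The quantity $(W/\rho)^{1/(2s)}$ is the $\ell^{2s}$-norm of the vector $(1,h|(\kappa,\omega)|)$. It is at least $1$ and is $h$-Lipschitz in $(\kappa,\omega)$. Hence
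$$W(\omega+\xi)\le(1+h|\xi|)^{2s}W(\omega),\qquad(1+h\kappa)^{-2s}V(\rho)\le G(0)\le V(\rho).$$
By enlarging $K$, we may assume that $h$ is below any fixed power of $\epsilon$.

(i) Let $\psi$ be the autocorrelation of a smooth bump, supported in $\mathcal B_1$ and normalized by $\psi(0)=1$. Then $\psi(x)=\int e^{i\xi\cdot x}\lambda(d\xi)$ for a probability measure $\lambda$ with finite moments. For $g=\psi(\cdot/\epsilon)G/G(0)$, Minkowski's inequality gives
$$\|g\|_W\le G(0)^{-1/2}\int(1+h|\xi|/\epsilon)^s\lambda(d\xi)\le(1+Ch/\epsilon)V(\rho)^{-1/2}.$$
This proves (i).

(ii) By the Cauchy–Schwarz inequality,
$$|g(0)|\le V(\rho)^{1/2}\Big(\|g\|^2+\rho\int_{\mathcal B_\epsilon}g^2\Big)^{1/2}+\bar P^{1/2}\|g\|\int_{|x|>\epsilon}\rho|G|.\tag{14}$$
Write $\rho G(x)=h^{-n}\Phi(x/h)$, where $\hat\Phi(\xi)=1/(1+q^{2s})$ and $q^2=h^2\kappa^2+|\xi|^2$. Let $j$ be the largest integer below $2s+n/2$, so that $j-n/2\ge2s-1\ge2\nu$.

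By the chain rule, the derivatives of $\hat\Phi$ of order $j$ are bounded by $Cq^{2s-j}(1+q^{2s})^{-2}$. Since $2s-j>-n/2$, they are bounded in $L^2$ uniformly for $h\kappa\le1$. Plancherel's theorem gives $\int|y|^{2j}\Phi^2\le C$, and so
$$\int_{|y|>R}|\Phi|\le CR^{n/2-j}\le CR^{-2\nu}\qquad(R\ge1).$$
Now $V(\rho)^{1/2}$ is a constant multiple of $h^\nu$. The last term in (14) is therefore at most $Ch^\nu\epsilon^{-2\nu}V(\rho)^{1/2}\|g\|$, which proves (ii). ∎

## Appendix B. Proof of Lemma 2

Put $\rho=N/a^n$ and $\delta=\epsilon a/C_0$, with $C_0$ large.

(i) Take $g$ from Lemma 1(i) with parameter $\delta$. Average $\mathcal E_\mu(g(\cdot-x))$ over $x$ in the concentric cube of side $a-4\delta$. All these translates are supported in $\operatorname{int}Q$, so
$$\min_Q\frac1{P_\mu}\le\|g\|^2+\frac{N}{(a-4\delta)^n}\int g^2\le\frac{(1-4\delta/a)^{-n}(1+\delta)}{V(\rho)} .$$

(ii) Let $\bar\mu$ have density $\varrho(x)=\rho\exp(-\operatorname{dist}_1(x,Q)/\delta)$, where the distance is measured in $\ell^1$. Then
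$$\int\varrho^\gamma=\rho^\gamma(a+2\delta/\gamma)^n\qquad(\gamma>0),$$
and $\varrho\ge e^{-n\delta}\varrho(x)$ on $\mathcal B_{\delta^2}(x)$. By Lemma 1(ii) with parameter $\delta^2$, there is $\rho_1=\delta^{-C}$ such that
$$P_{\lambda\bar\mu}(x)\le(1+C\delta)V(\lambda\varrho(x))\qquad\text{whenever }\lambda\varrho(x)\ge\rho_1.\tag{15}$$
Otherwise we use $P_{\lambda\bar\mu}\le\bar P$. Let $\mathcal I(\rho)=\int_0^\rho V=c_*\rho^\alpha/\alpha$. By (2) and the inequality $\min\{\varrho,\rho_1\}\le\rho_1\varrho^{\alpha/2}$,
$$F(\bar\mu)\le\int\big[(1+C\delta)\mathcal I(\varrho)+\bar P\rho_1\varrho^{\alpha/2}\big]dx\le\big(1+C\delta/a+C\rho_1\rho^{-\alpha/2}\big)a^n\mathcal I(\rho).$$
For large $K$ we have $\rho_1\rho^{-\alpha/2}\le\delta$.

On $Q$, (15) gives $P_{\bar\mu}\le(1+C\delta)V(\rho)$. Since $\varrho\le\rho$, Lemma 1(i) gives $P_{\bar\mu}\ge V(\rho)/(1+\delta)$ everywhere. As $\bar\mu(Q)=N$, it follows that
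$$\int P_{\bar\mu}\,d(\mu-\bar\mu)\le C\delta NV(\rho)\le C\delta a^n\mathcal I(\rho).$$
The inequality in (2) and the identity $a^n\mathcal I(\rho)=\int_0^NU$ complete the proof. ∎

## Appendix C. Proof of Lemma 4

Put $\delta=\epsilon r^n/C_0$ with $C_0$ large, $\delta_0=\delta r^{n+1}$ and $\ell=T^{-1/(\nu+n)}$. Then $T\ell^n=T^\chi$ and $T\ell^{2s}=T^{-\chi}$. For large $K$,
$$\ell\le\delta_0,\qquad T_0+1\le\delta T^\chi,\qquad b^2T^{-\chi}\le\delta^2,$$
and Lemma 1 applies with parameter $\delta_0$ to every $\rho\ge\delta T$.

Tile $\mathbb R^n$ by half-open cubes $q$ of side $\ell$. We use two standard facts.

- By the Bramble–Hilbert lemma for real orders [15], the Sobolev embedding and scaling, each $g\in\mathcal H$ has an approximant $\pi$ that is a polynomial of degree less than $s$ on each tile and satisfies
$$\sum_q\sup_q|g-\pi|^2\le C\ell^{2s-n}\|g\|^2.\tag{16}$$
- By Freedman's inequality [16], a martingale starting at $0$, with increments bounded by $2$ and predictable variation at most $v$, ever reaches absolute value $y$ with probability at most $2\exp(-y^2/(2v+4y/3))$.

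Consider a tile $q$ within distance $1$ of $\Omega$, and a monomial $e$ of degree less than $2s$ in the coordinates that map $q$ to the unit cube. Apart from the contribution of $\mu_0$ and $x_0$, the process $\int_qe\,d\mu_t-\int_qe\,\varrho_t$ is such a martingale for $t\le T$, with $v=\Lambda bT^\chi$. There are at most $CMT$ pairs $(q,e)$. With $y=\delta T^\chi$, a union bound shows that all these processes stay below $2\delta T^\chi$ in absolute value, except with probability
$$CMT\exp\big(-\delta^2T^\chi/(Cb)\big)\le\exp(-T^{\chi/2}).$$
Assume from now on that they do. Then $\mu_t(q)\le CbT^\chi$. By equivalence of norms on polynomials, also
$$\Big|\int_q\pi^2d\mu_t-\int_q\pi^2\varrho_t\Big|\le C\delta T\int_q\pi^2 .$$

Fix $x\in\Omega$, and let $B$ be the union of the tiles that meet $\mathcal B_{\delta_0}(x)$. The function $\varrho_t$ is $\Lambda Tr^{-n-1}$-Lipschitz, so it differs from $\varrho_t(x)$ by at most $C\delta T$ on $B$. Hence
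$$\Big|\int_B\pi^2d\mu_t-\varrho_t(x)\int_B\pi^2\Big|\le C\delta T\int_B\pi^2 .$$
By (16),
$$\int_B(g-\pi)^2d\mu_t+bT\int_B(g-\pi)^2\le CbT^{-\chi}\|g\|^2 .$$
Combine these two bounds with $\varrho_t(x)\le\Lambda bT$ and the inequality $|g^2-\pi^2|\le(\delta/b)\pi^2+(2b/\delta)(g-\pi)^2$. For some $\delta_1=C\delta$ and all $g\in\mathcal H$, we obtain
$$\Big|\int_Bg^2d\mu_t-\varrho_t(x)\int_Bg^2\Big|\le\delta_1\Big(\|g\|^2+T\int_Bg^2\Big).\tag{17}$$

Put $\rho_\pm=\varrho_t(x)\pm\delta_1T$. Apply (17) to the function of Lemma 1(i) for $\rho_+$, centered at $x$. This gives $P_t(x)\ge V(\rho_+)/(1+C\delta)$, and so
$$V^{-1}(P_t(x))\le(1+C\delta)\rho_+ .$$
If $\rho_-\ge\delta_1T$, then (17) and Lemma 1(ii) give $P_t(x)\le(1+C\delta)V(\rho_-)$, and so
$$V^{-1}(P_t(x))\ge(1-C\delta)\rho_- .$$
Otherwise $V^{-1}(P_t(x))\ge0\ge\varrho_t(x)-2\delta_1T$. In all cases $|V^{-1}(P_t(x))-\varrho_t(x)|\le C\delta bT\le\epsilon T$. ∎
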